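\documentclass[11pt]{article}

\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}
\usepackage{enumitem}

\setlist{itemsep=2pt,leftmargin=*}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Hh}{\mathcal H}
\newcommand{\Cc}{\mathcal C}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Risk}{R_P}

\title{A short proof of the sharp margin bound for realizable SVM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let \(u_m\) be the homogeneous hard-margin support vector machine fitted to
\(m\) i.i.d.\ examples in a real Hilbert space, and let \(r_m\) and
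\(\gamma_m\) be the radius and margin of the sample. Hanneke and Kontorovich
proved that
\[
 \Pp\left(\gamma_m>0,\quad
 \Risk(u_m)>\frac Cm\left(\frac{r_m^2}{\gamma_m^2}+\log\frac1\delta\right)
 \right)\le\delta
\]
with \(C=648\). We give a short elementary proof, with \(C=60\).

As in their work, the task is to count the subsets of a fixed sample that are
entirely misclassified by the SVM trained on the rest. We describe a greedy
random procedure that guesses every such subset with sufficiently large
probability. These probabilities sum to at most one, and the resulting Kraft
inequality bounds an exponential moment of the risk. The only tool taken from
convex analysis is projection onto a closed convex set.
\end{abstract}

\section{Introduction and overview of the proof}

We reprove the main theorem of Hanneke and Kontorovich~\cite{HK26}, under the
same hypotheses. This section explains the idea.
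Section~\ref{sec:definitions} contains the definitions and statements, and
Sections~\ref{sec:kraft} and~\ref{sec:risk} contain the proof.

\subsection{Why a weighted count suffices}

Call a subset \(B\) of a sample \emph{admissible} if the SVM \(u_B\) trained
without \(B\) errs on every point of \(B\). Let \(K_B\) be the squared ratio
of radius to margin for the retained points. By exchangeability, the \(q\)-th
moment of the risk is governed by the number of admissible \(q\)-subsets of a
sample of size \(m+q\). We show that every sample satisfies
\[
 \sum_{B\text{ admissible}}5^{-|B|}e^{-5K_B}\le1 .
\]
Each set is weighted by its own \(K_B\), so this one inequality covers all
radii and all margins. To prove it, we build a random set that equals each
admissible \(B\) with probability at least the weight of \(B\).

\subsection{Guessing the deleted set}

We decide the points one at a time, keeping the shortest vector \(v\) that
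gives score at least \(1\) to the points retained so far and score at most
\(0\) to those deleted so far. The next point to be decided is the one with
the lowest score \(s\) under \(v\). It is deleted with probability of order
\((1-s)^2\).

Suppose that the guesses agree with \(B\). For this overview, let the points
be unit vectors, let \(0\le s\le1\), and write \(K=\norm{u_B}^2\). Then
\(\norm v^2\) never exceeds \(K\). It rises by at least \((1-s)^2\) at a
retention and by at least \(s^2\) at a deletion. The retentions therefore
have combined probability \(e^{-O(K)}\).

\subsection{Where exact minimality enters}

The danger is that many deletions occur at scores close to \(1\), where
deletion is unlikely. But if the \emph{lowest} score is \(s>0\), then \(v/s\)
satisfies every constraint that defines \(u_B\), so \(\norm v^2\) is already
at least \(Ks^2\). Hence \(l\) deletions at scores at least \(s\) force
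\[
 Ks^2+ls^2\le K,
 \qquad\text{that is,}\qquad
 1-s^2\ge\frac l{K+l}.
\]
The product of these fractions over \(l\le|B|\) is the reciprocal of a
binomial coefficient. So the deletions have combined probability
\(e^{-O(K+|B|)}\), as required.

\subsection{What is borrowed and what is removed}

The reduction to admissible sets by a ghost sample is taken from~\cite{HK26};
a moment method was applied to compression schemes and SVM earlier by
Zhivotovskiy~\cite{Z17}. Also from~\cite{HK26} is the plan of revealing
deletions adaptively and charging them to a quadratic quantity. Our
inequality~\eqref{eq:minimality} does the job of the informative-coordinate
inequality in their Lemma~3.1. Tracking the norm of the shortest consistent
vector is the method of Li and Long~\cite{LL02}, and selecting the point of
least margin is familiar from coreset constructions~\cite{HRZ07}. Bounding a
weighted count by the probabilities of disjoint events is the classical
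argument for the inequalities of Kraft~\cite{CT06} and Tuza~\cite{T87}.

What we add is the guessing procedure and its analysis. They replace the KKT
certificates, the covariance identity, the variance decomposition and the
entropy induction of~\cite{HK26}. The weighted form of the count also removes
two statistical steps of that paper: the separate bound for test points beyond
the training radius, and the peeling over the margin. Like~\cite{HK26}, we
make no use of the assertion about support vectors in~\cite{HK21}, where a
bound of this form was stated earlier.

\section{Notation, definitions, and statements}
\label{sec:definitions}

\subsection{Conventions}

Throughout, \(\Hh\) is a real Hilbert space, \([n]:=\{1,\ldots,n\}\), and
logarithms are natural. We call \(\ip ux\) the \emph{score} of \(x\) under
\(u\). By the projection theorem~\cite[Theorem~5.2]{Br11}, a nonempty closed
convex set \(\Cc\subseteq\Hh\) has a unique element \(v\) of least norm, and
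\(\ip v{w-v}\ge0\) for all \(w\in\Cc\). Equivalently,
\begin{equation}
 \norm w^2-\norm v^2\ge\norm{w-v}^2\qquad(w\in\Cc).
 \label{eq:projection}
\end{equation}

\subsection{The statistical model}

Let \((X_1,Y_1),(X_2,Y_2),\ldots\) be independent draws from a Borel law \(P\)
on \(\Hh\times\{-1,+1\}\). As in~\cite{HK26}, we assume that \(X_1\) lies
almost surely in a separable closed subspace \(\Hh_0\). This matters only for
measurability, which is checked in Appendix~\ref{sec:measurability}. Put
\[
 Z_i:=Y_iX_i,\qquad
 r_m:=\max_{i\le m}\norm{X_i},\qquad
 \gamma_m:=\sup_{\norm w=1}\min_{i\le m}\ip w{Z_i}.
\]
By rescaling, the system \(\ip u{Z_i}\ge1\) \((i\le m)\) is feasible exactly
when \(\gamma_m>0\). Let \(u_m\) be its least-norm solution in that case, and
\(0\) otherwise. Define
\[
 K_m:=r_m^2\norm{u_m}^2,
 \qquad
 \Risk(u):=P\{(x,y):y\ip ux\le0\}.
\]

\subsection{The deletion model}

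Fix arbitrary vectors \(x_1,\ldots,x_n\in\Hh\), with no bound on their norms.
A set \(B\subsetneq[n]\) is \emph{admissible} if the system
\(\ip u{x_i}\ge1\) \((i\notin B)\) is feasible and its least-norm solution
\(u_B\) satisfies \(\ip{u_B}{x_i}\le0\) for all \(i\in B\). For such a set,
put
\[
 r_B:=\max_{i\notin B}\norm{x_i},
 \qquad
 K_B:=r_B^2\norm{u_B}^2 .
\]

\subsection{The guessing procedure}

The following random procedure depends only on \(x_1,\ldots,x_n\). Start with
\(\Cc_1:=\Hh\) and all indices undecided. In round \(j=1,\ldots,n\):
\begin{enumerate}
\item If \(\Cc_j\) is empty, stop with no output. Otherwise let \(v_j\) be
its element of least norm.
\item Select the undecided index \(i_j\) with the lowest score
\(\ip{v_j}{x_{i_j}}\). Break ties in favor of the longest vector, and then of
the smallest index. Let \(s_j\) be this score clipped to \([0,1]\), that is,
the point of \([0,1]\) nearest to it.
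\item With probability
\[
 p_j:=\tfrac12(1-s_j^2)^2,
\]
\emph{delete} \(i_j\) and set
\(\Cc_{j+1}:=\{u\in\Cc_j:\ip u{x_{i_j}}\le0\}\). Otherwise \emph{retain}
\(i_j\) and set \(\Cc_{j+1}:=\{u\in\Cc_j:\ip u{x_{i_j}}\ge1\}\).
\end{enumerate}
After round \(n\), output the set of deleted indices. Let \(\pi(B)\) be the
probability that the output is \(B\).

\subsection{Main results}

\begin{theorem}[SVM bound]
\label{thm:svm}
Let \(m\ge1\) and \(0<\delta<1\). Then
\[
 \boxed{
 \Pp\left(\gamma_m>0,\quad
 \Risk(u_m)>\frac{60}m\left(K_m+\log\frac1\delta\right)\right)\le\delta,}
\]
and \(K_m=r_m^2/\gamma_m^2\) whenever \(\gamma_m>0\).
\end{theorem}

\begin{theorem}[Kraft inequality for deletion sets]
\label{thm:kraft}
For any \(x_1,\ldots,x_n\in\Hh\), every admissible set \(B\) has
\(\pi(B)\ge5^{-|B|}e^{-5K_B}\). Consequently,
\[
 \boxed{\sum_{B\text{ admissible}}5^{-|B|}e^{-5K_B}\le1.}
\]
\end{theorem}

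Theorem~\ref{thm:svm} is Theorem~2.1 of~\cite{HK26} with a smaller constant.
Theorem~\ref{thm:kraft} contains their Theorem~2.2: in the unit ball
\(K_B\le\norm{u_B}^2\), so at most \(5^qe^{5k}\le e^{8k+2q}\) admissible sets
have \(|B|=q\) and \(\norm{u_B}^2\le k\). (The case \(q=n\), which they also
allow, is trivial.)

\section{From greedy guessing to the Kraft inequality}
\label{sec:kraft}

Fix an admissible set \(B\), and write \(q:=|B|\) and \(K:=K_B\). Follow the
run of the procedure in which each selected index is deleted if and only if it
belongs to \(B\). By admissibility, \(u_B\) satisfies every constraint imposed
in this run. The sets \(\Cc_1,\ldots,\Cc_{n+1}\) are therefore nonempty, the
run outputs \(B\), and
\begin{equation}
 \pi(B)=\prod_{j:\,i_j\notin B}(1-p_j)\prod_{j:\,i_j\in B}p_j .
 \label{eq:product}
\end{equation}
Let \(v_{n+1}\) be the least-norm element of \(\Cc_{n+1}\), and put
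\[
 \Phi_j:=r_B^2\norm{v_j}^2,
 \qquad
 \Delta_j:=\Phi_{j+1}-\Phi_j .
\]
Then \(\Phi_1=0\), and \(\Phi_{n+1}\le K\) because \(u_B\in\Cc_{n+1}\).

\subsection{Two inequalities for one round}

The first inequality says that a surprising decision lengthens the current
vector. The second says that the lowest score can be close to \(1\) only when
the vector has almost no room left to grow.

\begin{lemma}[Growth and minimality]
\label{lem:round}
In every round \(j\) of this run,
\begin{equation}
 \boxed{
 \Delta_j\ge(1-s_j)^2\ \text{ if }i_j\notin B,
 \qquad
 \Delta_j\ge s_j^2\ \text{ if }i_j\in B,}
 \label{eq:growth}
\end{equation}
and
\begin{equation}
 \boxed{\Phi_j\ge Ks_j^2.}
 \label{eq:minimality}
\end{equation}
\end{lemma}

\begin{proof}
Since \(v_{j+1}\in\Cc_j\), inequality~\eqref{eq:projection} gives
\(\Delta_j\ge r_B^2\norm{v_{j+1}-v_j}^2\ge0\).

If \(\norm{x_{i_j}}\le r_B\), then
\(\Delta_j\ge\ip{v_{j+1}-v_j}{x_{i_j}}^2\) by Cauchy--Schwarz. The clipped
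score of \(x_{i_j}\) moves from \(s_j\) to \(1\) at a retention and from
\(s_j\) to \(0\) at a deletion, and the unclipped score moves at least as far.
This gives~\eqref{eq:growth}.

If \(\norm{x_{i_j}}>r_B\), then \(i_j\in B\). Until some index has been
retained, the current vector is \(0\), all scores tie, and the vectors are
selected longest first. The first retained vector has norm at most \(r_B\),
so it is selected after \(x_{i_j}\). Thus \(s_j=0\), and~\eqref{eq:growth}
holds again.

For~\eqref{eq:minimality} we may assume \(s_j>0\). Let \(i\notin B\). If \(i\)
was decided before round \(j\), then \(\ip{v_j}{x_i}\ge1\ge s_j\). Otherwise
\(\ip{v_j}{x_i}\ge\ip{v_j}{x_{i_j}}\ge s_j\) by the choice of \(i_j\). So
\(v_j/s_j\) solves the system of which \(u_B\) is the shortest solution, and
\(\norm{v_j}\ge s_j\norm{u_B}\).
\end{proof}

\subsection{The probability of a correct guess}

\begin{proof}[Proof of Theorem~\ref{thm:kraft}]
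We bound the two products in~\eqref{eq:product}.

\emph{Retentions.} If \(i_j\notin B\), then
\(p_j\le2(1-s_j)^2\le2\Delta_j\) by~\eqref{eq:growth}. By convexity,
\(4^{-p}\le1-p\) for \(0\le p\le\frac12\). The \(\Delta_j\) are nonnegative
and sum to at most \(K\), so
\begin{equation}
 \prod_{j:\,i_j\notin B}(1-p_j)\ge16^{-K}.
 \label{eq:retentions}
\end{equation}

\emph{Deletions.} Sort the values \(s_j\) of the \(q\) deletion rounds as
\(\sigma_1\ge\cdots\ge\sigma_q\). Fix \(l\in[q]\), and consider the \(l\)
rounds that supply \(\sigma_1,\ldots,\sigma_l\). When the earliest of them
begins, \(\Phi\) is at least \(K\sigma_l^2\), by~\eqref{eq:minimality}. Each
of the \(l\) rounds then adds at least \(\sigma_l^2\), by~\eqref{eq:growth},
and no round decreases \(\Phi\). Hence
\((K+l)\sigma_l^2\le\Phi_{n+1}\le K\), that is,
\(1-\sigma_l^2\ge l/(K+l)\). Therefore
\begin{equation}
 \prod_{j:\,i_j\in B}p_j
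 \ge2^{-q}\prod_{l=1}^q\left(\frac l{K+l}\right)^2
 =2^{-q}\binom{K+q}q^{-2}.
 \label{eq:deletions}
\end{equation}

Finally, \(\binom{K+q}q2^q\le(1+2)^{K+q}\). This holds for real \(K\ge0\) by
Taylor's formula, since \((1+x)^{K+q}\) and its first \(q+1\) derivatives are
nonnegative for \(x\ge0\). Multiplying \eqref{eq:retentions}
by~\eqref{eq:deletions} now gives
\[
 \pi(B)\ge16^{-K}\,2^{-q}\,\frac{4^q}{9^{K+q}}
 =144^{-K}\left(\frac29\right)^q
 \ge e^{-5K}5^{-q}.
\]
The second assertion follows from \(\sum_B\pi(B)\le1\).
\end{proof}

\section{From the Kraft inequality to the risk bound}
\label{sec:risk}

\subsection{Margin and norm}

\begin{lemma}[Normalization]
\label{lem:margin}
If \(\gamma_m>0\), then \(K_m=r_m^2/\gamma_m^2\ge1\).
\end{lemma}

\begin{proof}
If a unit vector \(w\) has \(a:=\min_{i\le m}\ip w{Z_i}>0\), then \(w/a\) is
feasible, so \(a\le1/\norm{u_m}\). The choice \(w=u_m/\norm{u_m}\) attains
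this bound. Thus \(\gamma_m=1/\norm{u_m}\). Cauchy--Schwarz gives
\(\gamma_m\le r_m\).
\end{proof}

\subsection{An exponential moment of the risk}

\begin{proof}[Proof of Theorem~\ref{thm:svm}]
Write \(R:=\Risk(u_m)\) and \(W:=\one_{\{\gamma_m>0\}}e^{-5K_m}\). Fix an
integer \(q\ge0\), and consider the deletion model for the vectors
\(Z_1,\ldots,Z_{m+q}\). For a \(q\)-subset \(B\) of \([m+q]\), let
\(W_B:=e^{-5K_B}\) if \(B\) is admissible, and \(W_B:=0\) otherwise.

The set \(B_0:=[m+q]\setminus[m]\) is admissible exactly when \(\gamma_m>0\)
and \(u_m\) errs on all of the last \(q\) examples, and then
\(K_{B_0}=K_m\). Conditioning on the first \(m\) examples gives
\(\E W_{B_0}=\E[WR^q]\), where \(0^0:=1\). By exchangeability, all the
\(W_B\) have this same mean. Theorem~\ref{thm:kraft} bounds their sum by
\(5^q\) for every sample, so
\[
 \frac{m^q}{q!}\,\E[WR^q]
 \le\binom{m+q}q\E[WR^q]
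 =\E\sum_{|B|=q}W_B
 \le5^q .
\]
Divide by \(10^q\) and sum over \(q\ge0\). By monotone convergence,
\begin{equation}
 \boxed{
 \E\left[\one_{\{\gamma_m>0\}}\exp\left(\frac{mR}{10}-5K_m\right)\right]
 \le2.}
 \label{eq:mgf}
\end{equation}
On the event in the theorem, Lemma~\ref{lem:margin} gives \(K_m\ge1\), and
hence
\[
 \frac{mR}{10}-5K_m>K_m+6\log\frac1\delta\ge\log\frac2\delta .
\]
By~\eqref{eq:mgf} and Markov's inequality, that event has probability at most
\(\delta\).
\end{proof}

\section{Conclusion}

The argument uses two facts about shortest vectors. The projection inequality
makes the current vector grow at each surprising decision, and this pays for
the retentions. Exact minimality of the SVM leaves little room for growth once
the lowest score is near \(1\), and this limits the unlikely deletions. The
procedure is told neither the radius, the margin, nor the size of the set it
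must guess. For that reason the single moment bound~\eqref{eq:mgf} gives the
data-dependent theorem at every confidence level.

\appendix

\section{Measurability}
\label{sec:measurability}

We may assume that all inputs lie in \(\Hh_0\). Projecting a vector onto
\(\Hh_0\) keeps its scores and does not lengthen it, so \(u_m\in\Hh_0\). Fix a
dense sequence \((w_a)\) in \(\Hh_0\). If \(u\in\Hh_0\) is feasible and
\(\varepsilon>0\), then so is every vector close enough to
\((1+\varepsilon)u\). Hence \(\gamma_m>0\) exactly when some \(w_a\) is
feasible, and then \(\norm{u_m}\) is the infimum of \(\norm{w_a}\) over the
feasible \(w_a\). This event and this infimum are Borel in the sample.

On this event, for each integer \(N\ge1\), the first feasible \(w_a\) with
\(\norm{w_a}^2<\norm{u_m}^2+1/N\) is a Borel function of the sample.
By~\eqref{eq:projection} it is within \(N^{-1/2}\) of \(u_m\). Thus \(u_m\) is
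Borel, and so is \(\Risk(u_m)\) by Tonelli's theorem. The same argument
applies to the subsamples that define the weights \(W_B\).

\end{document}
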